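# Stacked Green-Red Lists Outperform Gumbel-max at Estimating Watermark Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

The fraction of a text that carries a language-model watermark is identifiable from the continuous Gumbel-max pivot, but not from the binary green-red list pivot. We ask whether identifiability tells a verifier which watermark gives the better estimate, and find that it can give the wrong order. Tournament sampling, the mechanism of SynthID-Text, is a stack of unbiased green-red lists. We prove that its proportion is not identifiable at any finite depth. Nevertheless, counting the tokens that are red in the first $\lceil\frac13\log_2 n\rceil$ layers estimates the proportion from $n$ tokens with error $n^{-1/3+o(1)}$. This holds for every vocabulary and every fixed bound $1-\Delta$ on the next-token probabilities, and it needs no surrogate model. With uniform tournament scores, a polynomial estimator attains $n^{-1/2+o(1)}$. For Gumbel-max, we show that the minimax error is $n^{-(2/\pi)\arctan\sqrt\Delta+o(1)}$ even when the verifier uses the entire pseudorandom key, provided the vocabulary is much larger than $\log n$. The binary tournament is therefore polynomially more accurate whenever $\Delta<1/3$. If nearly deterministic tokens are allowed, its error remains polynomially small in $n$, while that of Gumbel-max decays only logarithmically.

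## 1 Introduction

Many documents now mix human writing with the output of a large language model (LLM). When the model is watermarked, a verifier holding the key can try to measure the model's share. Li, Wen, He, Wu, Long and Su [10] formulated this as the estimation of a mixture weight $\varepsilon$ from pivotal statistics. They found that $\varepsilon$ is identifiable for the Gumbel-max watermark [1], whose pivot is continuous, and not for the green-red list watermark [6], whose pivot is one bit.

Their $n^{-1/2}$ estimators require a surrogate model that reproduces the law of the watermarked pivots. This law depends on the prompt and the temperature, which a verifier often does not know. For such a verifier, the identifiability results suggest that the provider should use Gumbel-max and avoid green-red bits. This leads to our question.

> *Without a surrogate model, can a watermark made of green-red bits, with a non-identifiable proportion, give better estimates than Gumbel-max?*

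It can, and the tournament watermark of SynthID-Text [4] is an example. The reason is that measuring the human share calls for pivot values that humans produce reasonably often and the model almost never does. Consider a token of probability $1-\Delta$ with a single rival. To make this token lose under Gumbel-max, its pivot must be about as small as $e^{-1/\Delta}$, and human pivots are rarely that small. In a tournament, each layer in which the token is red roughly doubles the rival's probability half of the time. About $2\log_2(1/\Delta)$ red layers then suffice, and a human token shows this pattern with probability about $\Delta^2$.

### 1.1 Our Contributions

Throughout, $\kappa(\Delta)=\frac2\pi\arctan\sqrt\Delta$.

**Accurate estimation without identifiability.** No tournament of finite depth has an identifiable proportion (Theorem 3.1). Yet a counting estimator has error $n^{-1/3+o(1)}$ for binary scores (Theorem 4.1 and Corollary 4.2). For uniform scores, a polynomial estimator reaches the optimal exponent $1/2$, at a depth that is optimal up to an additive constant (Theorem 4.3). Neither exponent depends on $\Delta$ or on the vocabulary.

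**The exact Gumbel-max exponent with the whole key.** We prove a lower bound with exponent $\kappa(\Delta)$ for all estimators, including those that read the pseudorandom numbers of unselected tokens (Theorem 4.4). It applies once the vocabulary size $V$ satisfies $V\gg\log n$, and it fails when $V\ll\log n$ (Corollary 4.5).

**Separation of the two watermarks.** Since $\kappa(1/3)=1/3$, the binary tournament has the better rate for every $\Delta<1/3$. For a small fixed error, it needs $\Delta^{-2-o(1)}$ tokens, whereas Gumbel-max needs at least $\exp(1/(2\sqrt\Delta))$. If the uniform gap $\Delta$ is replaced by a moment condition, the comparison becomes polynomial against logarithmic in $n$ (Theorem 4.6).

### 1.2 Related Work

Pivotal statistics and the $\Delta$-regular class come from [8], and the mixture model from [9, 10]. Our counting estimator is the initial estimator of [10], itself of Storey's type [14], applied to the tournament pivot. What is new is its analysis for that pivot. The tournament and its unbiasedness are due to [4].

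The closest work is by Chai and Wang [2], who study Gumbel-max without a surrogate. For pivots, they prove the upper bound $n^{-\kappa(\Delta)}$ through an extremal problem on a slit disk. Their lower bound has exponent $\min\{1/2,c\sqrt\Delta\}$, which matches $\kappa(\Delta)$ only up to a constant factor. With the whole key, they obtain the rate $(n\Delta^{V-1})^{-1/2}$ for fixed $V$, and conclude that pivots can lose information. We close their gap in the exponent and show that the whole key does not improve this exponent when $V\gg\log n$. Our lower bound uses a slit-disk problem related to theirs. The general method of combining convex duality with complex analysis follows [11, 12]. The new step is a prior with a random set of rival tokens, which the whole key fails to reveal.

He et al. [5] give lower confidence bounds on watermark proportions, including for SynthID-Text, and Chen [3] gives lower confidence bounds on counts of watermark matches. These are one-sided guarantees. Ye [15] studies partial identification of the share of watermarked documents in a corpus. We know of no earlier model-free estimation rate for the tournament proportion. Our results contrast with model-free *detection*, for which Gumbel-max is nearly optimal [7].

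## 2 Preliminaries

Let $\mathcal W$ be a vocabulary of size $V\ge2$. For a next-token prediction (NTP) distribution $P$ on $\mathcal W$, write $P_{(1)}=\max_wP_w$, and call $P$ *$\Delta$-regular* if $P_{(1)}\le1-\Delta$. We take $\Delta\in(0,1/2]$. A watermark draws a pseudorandom key $\zeta$ and samples a token from a law $\mathcal S(P,\zeta)$. A pivot $Y(w,\zeta)$ has a known law $\mu_0$ when $w$ is independent of $\zeta$. Its law for a watermarked token is denoted $\mu_{1,P}$.

**The Gumbel-max watermark.** The key consists of independent uniforms $(U_w)_{w\in\mathcal W}$. With $E_w=-\log U_w$, the decoder selects the minimizer of $E_w/P_w$ over the support of $P$. The pivot is $U_w$, and $\mu_{1,P}$ has distribution function $\sum_wP_wy^{1/P_w}$ [8].

**The tournament watermark.** At depth $m$, the key consists of i.i.d. scores $g_{\ell,w}$ for $\ell\le m$ and $w\in\mathcal W$. The decoder draws $2^m$ independent candidates from $P$ and runs a knockout tournament. A match in layer $\ell$ is won by the token with the larger $g_{\ell,\cdot}$, and a fair coin breaks ties. Given the key, the survivors of layer $\ell$ are i.i.d. from $P^{(\ell)}$, where $P^{(0)}=P$ and

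$$
P^{(\ell)}_w=P^{(\ell-1)}_w\Big(1+\sum_vP^{(\ell-1)}_v\,\mathrm{sgn}(g_{\ell,w}-g_{\ell,v})\Big).\tag{1}
$$

Thus $\mathcal S(P,\zeta)=P^{(m)}$. The pivot is the vector $Y=(g_{1,w},\dots,g_{m,w})$.

We consider two score laws from [4]. The *binary tournament* uses $\mathrm{Ber}(1/2)$ scores and is the default there, with $m=30$. Each of its layers is an unbiased green-red list: if $G$ is the set of tokens with score one, then (1) multiplies green probabilities by $2-P^{(\ell-1)}(G)$ and red probabilities by $1-P^{(\ell-1)}(G)$. The *uniform tournament* uses $U(0,1)$ scores.

**Table 1.** Estimation without a surrogate, for fixed $\Delta<1/2$ and $V\gg\log n$.

| Watermark | Pivot | Identifiable | Layers used | Minimax error |
|---|---|---|---|---|
| Gumbel-max | one real number | yes | – | $n^{-\kappa(\Delta)+o(1)}$ |
| Binary tournament | $m$ bits | no | $\lceil\frac13\log_2n\rceil$ | at most $n^{-1/3+o(1)}$ |
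| Uniform tournament | $m$ real numbers | no | $\log_2\log n+O_\Delta(1)$ | $n^{-1/2+o(1)}$ |

## 3 Proportion Estimation Methods

### 3.1 Target Estimand

We use the mixture model of [9, 10], written for tokens and keys so that it also covers estimators that go beyond pivots.

**Model 1.** There is a filtration $(\mathcal F_t)$ such that $(w_t,\zeta_t)$ is $\mathcal F_t$-measurable and the distributions $P_t,Q_t$ on $\mathcal W$ are $\mathcal F_{t-1}$-measurable. The key $\zeta_t$ is independent of $\mathcal F_{t-1}$, and

$$
w_t\mid(\mathcal F_{t-1},\zeta_t)\ \sim\ (1-\varepsilon)Q_t+\varepsilon\,\mathcal S(P_t,\zeta_t),\qquad t=1,\dots,n.
$$

Here $Q_t$ describes the human writer, and neither $P_t$ nor $Q_t$ is observed. Given the past, the pivot $Y_t=Y(w_t,\zeta_t)$ has law $(1-\varepsilon)\mu_0+\varepsilon\mu_{1,P_t}$.

Let $\mathcal M_\Delta$ be the class of these processes with $\varepsilon\in[0,1]$ and all $P_t$ almost surely $\Delta$-regular. For a class $\mathcal M$, define

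$$
R_n^{\rm piv}(\mathcal M)=\inf_{\widehat\varepsilon(Y_{1:n})}\sup_{\mathcal M}\mathbb E|\widehat\varepsilon-\varepsilon|,\qquad
R_n^{\rm key}(\mathcal M)=\inf_{\widehat\varepsilon(w_{1:n},\zeta_{1:n})}\sup_{\mathcal M}\mathbb E|\widehat\varepsilon-\varepsilon|.
$$

Clearly $R_n^{\rm key}\le R_n^{\rm piv}$. All our lower bounds hold even when the $P_t$ are i.i.d. and $Q_t=P_t$.

### 3.2 Estimability

Stacking lists does not restore identifiability. Neither do continuous scores or access to the whole key.

**Theorem 3.1.** *Consider a tournament of depth $m$ with any score law, and let $\Delta<1/2$. There are two processes in $\mathcal M_\Delta$ under which $(w_{1:n},\zeta_{1:n})$ has the same law for every $n$, and whose proportions differ by at least*

$$
\exp\Big(-2^m\operatorname{arccosh}\frac1{1-2\Delta}\Big).
$$

In particular, an error that is polynomially small in $n$ requires $m\ge\log_2\log n-O(1)$. We next show that the ambiguity does shrink quickly with depth.

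### 3.3 Estimation Methods

For $k\le m$, let $f_{P,k}$ be the density of the first $k$ pivot coordinates of a watermarked token, relative to their null law. Given the past, the mixture density at the origin is $1-\varepsilon+\varepsilon f_{P_t,k}(0)$. Both of our estimators measure this value.

**Counting all-red tokens.** For the binary tournament, define

$$
\widehat\varepsilon_{\rm red}(k)=1-\frac{2^k}{n}\,\#\{t:Y_{t,1}=\dots=Y_{t,k}=0\}.
$$

Its bias is controlled by

$$
b_k(q)=2^{-k}\sum_{j=0}^k\binom kj(1-q)^{2^j-1}.
$$

**Lemma 3.2.** *For the binary tournament and every $P$,*

$$
2^{-k}\ \le\ f_{P,k}(0)\ \le\ 2^{-k}\sum_{j=0}^k\binom kj\sum_wP_w^{2^j}\ \le\ b_k(1-P_{(1)}).
$$

*The middle inequality is an equality if $P$ is supported on two tokens.*

**Polynomial evaluation at the origin.** The floor $2^{-k}$ in Lemma 3.2 arises because a red token can win a tie against another red token. Uniform scores remove ties between distinct tokens. The origin then has probability zero, but the density there can still be estimated without bias, because it is a polynomial.

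**Lemma 3.3.** *For the uniform tournament, $f_{P,k}$ is a polynomial whose degree in $y_\ell$ is less than $D_\ell=2^{k-\ell+1}$, and $f_{P,k}(0)=\sum_wP_w^{2^k}$.*

Let $L_j$ be the Legendre polynomials, normalized by $L_j(1)=1$. Define

$$
K_D(y)=\sum_{j<D}(2j+1)L_j(1-2y),\qquad
\widehat\varepsilon_{\rm poly}(k)=1-\frac1n\sum_{t=1}^n\prod_{\ell=1}^kK_{D_\ell}(Y_{t,\ell}).
$$

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Accuracy for the Binary Tournament

**Theorem 4.1.** *Under Model 1, for every vocabulary and every $1\le k\le m$,*

$$
\mathbb E|\widehat\varepsilon_{\rm red}(k)-\varepsilon|\le\sqrt{\frac{2^k}{n}}+\frac\varepsilon n\sum_{t=1}^n\mathbb E\,b_k(1-P_{t,(1)}).
$$

**Corollary 4.2.** *The following hold uniformly over $\mathcal M_\Delta$ and $V$, provided $m\ge k$.*

*(a) With $k=\lceil\frac13\log_2n\rceil$, the error is at most $n^{-1/3}\exp\big(O_\Delta((\log\log n)^2)\big)$.*

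*(b) Fix $\tau\in(0,1)$ and let $\Delta\to0$. For some $k=(2+o(1))\log_2(1/\Delta)$, a text of $\Delta^{-2-o(1)}$ tokens suffices for error $\tau$.*

The choice in (a) does not involve $\Delta$, and the default depth of 30 accommodates every $n\le2^{90}$.

### 4.2 Accuracy for the Uniform Tournament

**Theorem 4.3.** *Over $\mathcal M_\Delta$, for every vocabulary and every $1\le k\le m$,*

$$
\mathbb E|\widehat\varepsilon_{\rm poly}(k)-\varepsilon|\le\frac{2^{k(k+2)/2}}{\sqrt n}+(1-\Delta)^{2^k-1}.
$$

*Consequently, if $m\ge\lceil\log_2(1+\frac{\log n}{2\Delta})\rceil$, then*

$$
\frac1{8\sqrt n}\le R_n^{\rm key}(\mathcal M_\Delta)\le R_n^{\rm piv}(\mathcal M_\Delta)\le n^{-1/2}\exp\big(O_\Delta((\log\log n)^2)\big).
$$

For $\Delta<1/2$, Theorem 3.1 shows that this depth is optimal up to an additive constant. If $\Delta$ is unknown, $k=\lceil2\log_2\log n\rceil$ layers give the same rate.

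### 4.3 Minimax Lower Bounds for Gumbel-max

**Theorem 4.4.** *Let $n\ge1$, $\Delta\in(0,1/2]$ and $s\in(0,1/100]$. Suppose that*

$$
V\ge V_0:=1+\Big\lceil\frac{\log(16n)}{s^3\Delta}\Big\rceil.
$$

*Then the Gumbel-max watermark satisfies*

$$
R_n^{\rm key}(\mathcal M_\Delta)\ge\frac s{128}\,(nV_0)^{-(1+6s)\kappa(\Delta)}.
$$

Together with the upper bounds of [2], this determines the exponent on both sides of $V\asymp\log n$.

**Corollary 4.5.** *The following hold for the Gumbel-max watermark.*

*(a) If $\Delta$ is fixed and $V/\log n\to\infty$, then $R_n^{\rm key}(\mathcal M_\Delta)$ and $R_n^{\rm piv}(\mathcal M_\Delta)$ both equal $n^{-\kappa(\Delta)+o(1)}$.*

*(b) If $\Delta$ is fixed and $V/\log n\to0$, then $R_n^{\rm key}(\mathcal M_\Delta)=n^{-1/2+o(1)}$.*

*(c) There are universal constants $\tau_0,C>0$ such that, if $V\ge C\Delta^{-3/2}$, then $R_n^{\rm key}(\mathcal M_\Delta)\le\tau_0$ requires $n\ge\exp(1/(2\sqrt\Delta))$.*

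Part (b) is a direct consequence of [2], included to show that the vocabulary condition in (a) has the right order. For comparison with the tournament exponents $1/3$ and $1/2$, note that $\kappa(0.1)\approx0.195$ and $\kappa(0.01)\approx0.063$.

### 4.4 Nearly Deterministic Tokens

Language models often predict a token with near certainty, so a uniform gap is a strong assumption. For $\alpha\in(0,1]$ and $A\ge3$, let $\mathcal N_{\alpha,A}$ consist of the processes in Model 1 with

$$
\frac1n\sum_{t=1}^n\mathbb E\,(1-P_{t,(1)})^{-\alpha}\le A.
$$

This is a quantitative form of the non-singularity condition under which [10] proves identifiability.

**Theorem 4.6.** *Fix $\alpha$ and $A$, let $n\ge8$, and put $\vartheta=1-\log_2(1+2^{-\alpha})>0$.*

*(a) For the binary tournament with $m\ge\lceil\log_2n/(1+2\vartheta)\rceil$,*

$$
R_n^{\rm piv}(\mathcal N_{\alpha,A})\le(\sqrt2+A)\,n^{-\vartheta/(1+2\vartheta)}.
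$$

*(b) For Gumbel-max with $V\ge C\log^3n$, where $C$ is a universal constant,*

$$
R_n^{\rm key}(\mathcal N_{\alpha,A})\asymp R_n^{\rm piv}(\mathcal N_{\alpha,A})\asymp(\log n)^{-2\alpha}.
$$

## 5 Discussion

Identifiability concerns what infinitely many tokens reveal. For Gumbel-max they reveal the proportion exactly, but convergence is slow when the entropy is low. A tournament leaves some ambiguity, but a few layers make it comparable to the sampling error. For a verifier without a surrogate, this can matter more than identifiability.

The results have three limitations. First, for the binary tournament we show only that the minimax exponent lies between $1/3$ and $1/2$. Second, the constants in Theorem 4.4 are not optimized, and its $V_0$ exceeds current vocabulary sizes. The theorem settles an asymptotic question, and we report no experiments on short texts. Third, Model 1 assumes fresh keys and human tokens that are independent of them. An editor who reacts to the generated token can violate the latter assumption [3, 15], and the effect on the all-red count remains to be studied.

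## Appendix A. Proofs of Theoretical Analysis

**Notations.** We write $\mathbb E_P$ for expectation when $w\mid\zeta\sim\mathcal S(P,\zeta)$, and $T_d$ for the Chebyshev polynomial of degree $d$. The *record* is $(w_{1:n},\zeta_{1:n})$. We use Le Cam's inequality in the following form. If two processes in $\mathcal M$ have proportions $\varepsilon_0,\varepsilon_1$, and the laws of their records are at total variation distance $D_{\rm TV}$, then

$$
R_n^{\rm key}(\mathcal M)\ge\tfrac12|\varepsilon_1-\varepsilon_0|\,(1-D_{\rm TV}).\tag{2}
$$

### A.1 Two Preliminary Lemmas

**Lemma A.1.** *Suppose that $\mathbb E_\zeta h(w,\zeta)=1$ and $\mathbb E_\zeta h(w,\zeta)^2\le v$ for every fixed $w$, and that $\mathbb E_{P_t}h^2\le v$ almost surely for all $t$. Then $\widehat\varepsilon=1-\frac1n\sum_th(w_t,\zeta_t)$ satisfies*

$$
\mathbb E|\widehat\varepsilon-\varepsilon|\le\sqrt{\frac vn}+\frac\varepsilon n\sum_t\mathbb E\,|\mathbb E_{P_t}h|.
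$$

*Proof.* Given $\mathcal F_{t-1}$, the variable $h(w_t,\zeta_t)$ has mean $1-\varepsilon+\varepsilon\mathbb E_{P_t}h$ and second moment at most $v$. The centered variables are martingale differences, so their average has second moment at most $v/n$. The triangle inequality gives the claim. ∎

**Lemma A.2.** *For any tournament and any $k\le m$,*

$$
f_{P,k}(y)=\sum_w\mathbb E\big[P^{(k)}_w\,\big|\,g_{\ell,w}=y_\ell\text{ for all }\ell\le k\big]\le2^k.
$$

*Proof.* The signs in (1) have mean zero and are independent of earlier layers, so $(P^{(\ell)})_\ell$ is a martingale. Hence, for every measurable set $B$,

$$
\mathbb P(Y_{1:k}\in B)=\sum_w\mathbb E\big[\mathbf 1\{g_{1:k,w}\in B\}P_w^{(m)}\big]=\sum_w\mathbb E\big[\mathbf 1\{g_{1:k,w}\in B\}P_w^{(k)}\big].
$$

Each $g_{1:k,w}$ has the null law, which gives the formula. The bound follows from $P_w^{(\ell)}\le2P_w^{(\ell-1)}$. ∎

### A.2 Proof of Theorem 3.1

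Let $D=2^m$, and let $p_0,\dots,p_D$ be the extremal points in $[\Delta,1-\Delta]$ of the polynomial $T_D\big(\frac{2p-1}{1-2\Delta}\big)$. Lagrange interpolation gives weights $a_i$ with $f(1)=\sum_ia_if(p_i)$ for every polynomial $f$ of degree at most $D$. These weights alternate in sign. Applying the formula to the constant $1$ and to the Chebyshev polynomial gives

$$
\sum_ia_i=1,\qquad M:=\sum_i|a_i|=T_D\Big(\frac1{1-2\Delta}\Big)\le\exp\Big(D\operatorname{arccosh}\frac1{1-2\Delta}\Big).
$$

Let $\nu_1$ and $\nu_0$ be the positive and negative parts of $M^{-1}\sum_ia_i\delta_{p_i}$. Their masses $\varepsilon_1,\varepsilon_0$ lie in $(0,1)$ and differ by $1/M$.

Process $i\in\{0,1\}$ has proportion $\varepsilon_i$. Independently at each position, draw $p\sim\nu_i/\varepsilon_i$ and a uniformly random ordering $(a,a')$ of two fixed tokens. Set $P_t=Q_t=p\delta_a+(1-p)\delta_{a'}$.

For either token $w$, let $F_{w,\zeta}(p)$ be the probability that the tournament returns $w$, given $p$ and $\zeta$. The tournament uses $D$ independent candidates, so this is a polynomial in $p$ of degree at most $D$. Also $F_{w,\zeta}(1)=1/2$. Under process $i$, the probability of $w$ given $\zeta$ is

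$$
\frac{1-\varepsilon_i}2+\int F_{w,\zeta}\,d\nu_i.
$$

The difference between $i=1$ and $i=0$ is $-\frac1{2M}+\frac1MF_{w,\zeta}(1)=0$. The pairs $(w_t,\zeta_t)$ are i.i.d., so the two records have the same law. ∎

### A.3 Analysis for the Counting Estimator

*Proof of Lemma 3.2.* Fix $w$, condition on $g_{\ell,w}=0$ for all $\ell\le k$, and write $p_\ell=P_w^{(\ell)}$. Define

$$
Z_\ell=\frac1{1-p_{\ell-1}}\sum_{v\ne w}P_v^{(\ell-1)}g_{\ell,v}\in[0,1],
$$

with $Z_\ell=1/2$ if $p_{\ell-1}=1$. Given the earlier layers, $Z_\ell$ has mean $1/2$. By (1),

$$
p_\ell=p_{\ell-1}\big(1-(1-p_{\ell-1})Z_\ell\big)=(1-Z_\ell)\,p_{\ell-1}+Z_\ell\,p_{\ell-1}^2.\tag{3}
$$

For every integer $L\ge1$, convexity of $x\mapsto x^L$ gives

$$
\mathbb E\,p_\ell^L\le\tfrac12\mathbb E\,p_{\ell-1}^L+\tfrac12\mathbb E\,p_{\ell-1}^{2L}.
$$

Applying this $k$ times, starting from $L=1$, yields $\mathbb E\,p_k\le2^{-k}\sum_j\binom kjP_w^{2^j}$. Summing over $w$ and using Lemma A.2 proves the middle inequality. The last inequality follows from $\sum_wP_w^{2^j}\le P_{(1)}^{2^j-1}$.

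If $P$ is supported on $w$ and one other token, then $Z_\ell\in\{0,1\}$ whenever $p_{\ell-1}<1$, so the convexity step is an equality. Finally, (3) gives $\mathbb E\,p_\ell\ge\frac12\mathbb E\,p_{\ell-1}$, which proves the first inequality. ∎

*Proof of Theorem 4.1.* Let $h=2^k\mathbf 1\{Y_{1:k}=0\}$. Under the null, $h$ has mean $1$ and second moment $2^k$. By Lemma 3.2, $\mathbb E_Ph=f_{P,k}(0)\le b_k(1-P_{(1)})\le1$, and so $\mathbb E_Ph^2\le2^k$. Apply Lemma A.1. ∎

*Proof of Corollary 4.2.* The function $b_k$ is decreasing, so the error is at most $\sqrt{2^k/n}+b_k(\Delta)$.

(a) Let $j_0=\lceil\log_2(1+k/\Delta)\rceil$. For $j\ge j_0$ we have $(1-\Delta)^{2^j-1}\le e^{-k}$. Therefore

$$
b_k(\Delta)\le e^{-k}+2^{-k}\sum_{j<j_0}\binom kj\le2^{1-k}(k+1)^{j_0}.
$$

With $k=\lceil\frac13\log_2n\rceil$, the error is at most $n^{-1/3}\big(\sqrt2+2(k+1)^{j_0}\big)$, and $j_0\log(k+1)=O_\Delta((\log\log n)^2)$.

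(b) Let $j_1=\lceil\log_2(1+\Delta^{-1}\log(4/\tau))\rceil$ and $k=2j_1+\lceil j_1^{2/3}\rceil$. The terms of $b_k(\Delta)$ with $j\ge j_1$ sum to at most $\tau/4$. By Hoeffding's inequality, the remaining terms sum to at most

$$
\mathbb P\big(\mathrm{Bin}(k,\tfrac12)<j_1\big)\le\exp\big(-j_1^{4/3}/(2k)\big),
$$

which is below $\tau/4$ for small $\Delta$. It then suffices that $n\ge4\cdot2^k/\tau^2=\Delta^{-2-o(1)}$. ∎

### A.4 Analysis for the Polynomial Estimator

*Proof of Lemma 3.3.* By Lemma A.2, $f_{P,k}(y)$ is the sum over $w$ of the probability that $w$ wins a tournament of depth $k$ when its scores are fixed at $y$.

Fix $w$ and the $2^k$ candidates. A *bracket* assigns to each match one of the tokens entering it. Because the layers have independent scores, a given bracket with champion $w$ is realized with probability $\prod_\ell\pi_\ell(y_\ell)$. Here $\pi_\ell(y_\ell)$ is the probability that the layer-$\ell$ scores obey the inequalities prescribed by the bracket.

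These inequalities involve $w$ and $j\le D_\ell-1$ other distinct tokens. Up to a null set, they define a disjoint union of total orders of these tokens. A total order with $i$ tokens below $w$ has probability

$$
\frac{y_\ell^{\,i}(1-y_\ell)^{j-i}}{i!\,(j-i)!}.
$$

Hence $\pi_\ell$ is a polynomial of degree less than $D_\ell$. Summing over brackets, averaging over candidates, and summing over $w$ proves the first claim.

At $y=0$, the token $w$ almost surely loses every match against a different token. It is then the champion exactly when all $2^k$ candidates equal $w$, which has probability $P_w^{2^k}$. ∎

*Proof of Theorem 4.3.* The polynomials $\sqrt{2j+1}\,L_j(1-2y)$ are orthonormal on $[0,1]$. Thus $\int_0^1K_Dq=q(0)$ for every polynomial $q$ of degree less than $D$, and $\int_0^1K_D^2=D^2$.

Let $h=\prod_\ell K_{D_\ell}(Y_\ell)$. Its null mean is $1$, and its null second moment is $\prod_\ell D_\ell^2=2^{k(k+1)}$. Lemmas A.2 and 3.3 give

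$$
\mathbb E_Ph^2\le2^{k(k+2)},\qquad 0\le\mathbb E_Ph=f_{P,k}(0)\le(1-\Delta)^{2^k-1}.
$$

Lemma A.1 proves the first bound. For $k=\lceil\log_2(1+\frac{\log n}{2\Delta})\rceil$, the bias is at most $n^{-1/2}$ and $k^2=O_\Delta((\log\log n)^2)$.

The following lower bound applies to Gumbel-max as well. Let $P_t=Q_t$ be uniform on two tokens, and compare the proportions $0$ and $\varepsilon_1=1/(2\sqrt n)$. Given the key, each token probability changes by at most $\varepsilon_1/2$, so the $\chi^2$ divergence per position is at most $\varepsilon_1^2$. The Kullback–Leibler divergence between the records is then at most $1/4$. Pinsker's inequality gives $D_{\rm TV}\le1/2$, and (2) gives $R_n^{\rm key}\ge1/(8\sqrt n)$. ∎

### A.5 Proof of Theorem 4.4

We construct NTP distributions with one leading token and a random set of light rivals. Given the key, the leader's winning probability is a monomial in the parameter of this random set. A suitable signed mixture of these monomials is nearly constant, and therefore resembles a human token.

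Set

$$
N=V_0-1,\quad\beta=\frac\Delta{1-\Delta},\quad R=1+s,\quad r=\frac1{2s(1+s)N},\quad\lambda=\frac{2\beta(1+s)}{1-s},\quad x_0=1-s\lambda.
$$

Then $r\le1$ and $x_0\in(0,1)$.

**Step 1: A signed measure with nearly constant moments.**

**Lemma A.3.** *There is $u\in(0,5/6]$ with $u\le2(1+6s)\kappa(\Delta)$ for which the following holds. For every $\eta>0$, there is a finitely supported signed measure $\sigma$ on $[0,x_0]$, of total variation norm at most $\eta^{-u}$, whose moments $c_j=\int x^j\,d\sigma$ satisfy*

$$
|c_j-1|\le\eta^{1-u}R^j,\qquad j=0,\dots,N.
$$

*Proof.* The function

$$
\psi(z)=1-\frac{s^2z}{(R-z)^2}
$$

is an affine image of a rescaled Koebe function. It maps the disk $\{|z|<R\}$ conformally onto $\mathbb C\setminus[1+\frac{s^2}{4R},\infty)$ and is decreasing on $(-R,R)$. We have $\psi(0)=1$, $\psi(1)=0$, and

$$
y_0:=\psi(x_0)=\frac{\lambda(2+\lambda+s)}{(1+\lambda)^2}\in(0,1).
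$$

Consequently, $\sqrt{y_0-\psi}$ maps $\{|z|<R\}\setminus(-R,x_0]$ conformally onto the right half-plane. It sends $1$ to $\sqrt{y_0}$, and the two sides of $[0,x_0]$ to the segment $\{iv:|v|\le\sqrt{1-y_0}\}$. The harmonic measure of this segment at $\sqrt{y_0}$ is $1-u$, where

$$
u=\tfrac2\pi\arcsin\sqrt{y_0}.
$$

For a real polynomial $f(z)=\sum_{j=0}^Nf_jz^j$, let $b=\max_{[0,x_0]}|f|$ and $B=\sum_j|f_j|R^j$. The two-constants theorem [13, §4.3] says that a holomorphic function bounded by $B$, with boundary values bounded by $b$ on a set of harmonic measure $1-u$ at a point, is at most $b^{1-u}B^u$ in modulus at that point. Hence

$$
|f(1)|\le b^{1-u}B^u=(\eta^{-u}b)^{1-u}(\eta^{1-u}B)^u\le\eta^{-u}b+\eta^{1-u}B.\tag{4}
$$

The right side of (4) is the support function, evaluated at $(f_0,\dots,f_N)$, of the compact convex set

$$
\eta^{-u}\,\mathrm{conv}\{\pm(1,x,\dots,x^N):x\in[0,x_0]\}+\eta^{1-u}\prod_{j=0}^N[-R^j,R^j].
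$$

By (4) and the separating hyperplane theorem, this set contains $(1,\dots,1)$. This gives $\sigma$.

It remains to bound $u$. Let $G(x)=1-(1+x)^{-2}$ and $y_*=G(2\beta)=4\Delta/(1+\Delta)^2\le8/9$. Then $\frac2\pi\arcsin\sqrt{y_*}=2\kappa(\Delta)$. Since $G$ is concave and $G(0)=0$,

$$
y_0\le\Big(1+\frac s2\Big)G(\lambda)\le\Big(1+\frac s2\Big)\frac{1+s}{1-s}\,y_*\le(1+3s)y_*<0.92.
$$

As $\sin^2(5\pi/12)>0.92$, we get $u\le5/6$. The derivative of $\arcsin$ is at most $4$ on $[0,\sqrt{0.92}]$, and $\sqrt{y_0}\le(1+\frac32s)\sqrt{y_*}$. Therefore

$$
\arcsin\sqrt{y_0}\le\arcsin\sqrt{y_*}+6s\sqrt{y_*}\le(1+6s)\arcsin\sqrt{y_*}.\qquad∎
$$

**Step 2: Two processes.** Apply Lemma A.3 with

$$
\eta=\frac s{8\sqrt{nV_0}},\qquad\text{and put}\qquad\delta=\eta^{1-u},\quad\omega=\tfrac12\eta^u.
$$

Since $\eta\le2^{-6}$ and $u\le5/6$, we have $\delta\le1/2$. Let $\nu_1=\omega\sigma^+$ and $\nu_0=\omega\sigma^-$, with masses $\varepsilon_1$ and $\varepsilon_0$. Both masses are at most $1/2$, and

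$$
\varepsilon_1-\varepsilon_0=\omega c_0\ge\omega(1-\delta)\ge\eta^u/4.\tag{5}
$$

Fix a set $\mathcal W_0\subseteq\mathcal W$ of $V_0$ tokens. Process $i$ has proportion $\varepsilon_i$, and draws $P_t=Q_t=P$ independently at each position as follows.

1. Draw $x\sim\nu_i/\varepsilon_i$, taking $x=0$ if $\varepsilon_i=0$.
2. Draw a leader $a$ uniformly from $\mathcal W_0$.
3. Put each other token of $\mathcal W_0$ in the rival set $\mathcal C$ independently with probability $1-x$.
4. Let $P$ be proportional to $1$ at $a$, to $r$ on $\mathcal C$, and to $0$ elsewhere.

By symmetry, a human token is marginally uniform on $\mathcal W_0$. A few draws of $P$ may fail to be $\Delta$-regular. Step 4 repairs this.

**Step 3: The records are close.** Fix the key and the leader $a$. Let

$$
J_a=\#\{v\in\mathcal W_0\setminus\{a\}:E_v<rE_a\},
$$

and list these tokens as $v_1,\dots,v_{J_a}$ in increasing order of $E_v$. Gumbel-max returns the first of them that belongs to $\mathcal C$, or the leader if none does. Given $x$, it therefore returns $a$ with probability $x^{J_a}$, and $v_j$ with probability $x^{j-1}-x^j$.

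Let $\pi_i(w\mid\zeta)$ be the probability of $w\in\mathcal W_0$ given the key under process $i$. The human part contributes $(1-\varepsilon_i)V_0^{-1}\sum_a\mathbf 1\{w=a\}$. Using $\varepsilon_1-\varepsilon_0=\omega c_0$ and $\nu_1-\nu_0=\omega\sigma$, we obtain

$$
\pi_1(w\mid\zeta)-\pi_0(w\mid\zeta)=\frac\omega{V_0}\sum_{a\in\mathcal W_0}d_a(w),\qquad
d_a(w)=\begin{cases}c_{J_a}-c_0,&w=a,\\ c_{j-1}-c_j,&w=v_j,\ j\le J_a,\\0,&\text{otherwise.}\end{cases}
$$

Also $\pi_0(w\mid\zeta)\ge1/(2V_0)$ on $\mathcal W_0$, and neither process produces a token outside $\mathcal W_0$. The key has the same law under both processes. By Jensen's inequality over $a$, the $\chi^2$ divergence between the two laws of $(w_t,\zeta_t)$ satisfies

$$
\chi^2\le2V_0\,\omega^2\;\mathbb E\Big[(c_J-c_0)^2+\sum_{j=1}^J(c_{j-1}-c_j)^2\Big],\tag{6}
$$

where $J$ has the common law of the $J_a$.

The variable $J$ counts how many of $N$ independent exponential clocks of rate $r$ ring before an independent clock of rate $1$. By memorylessness, for $j\le N$,

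$$
\mathbb P(J\ge j)=\prod_{l=0}^{j-1}\frac{(N-l)r}{1+(N-l)r}\le\rho^j,\qquad\rho=\frac{Nr}{1+Nr}=\frac1{1+2s+2s^2}.
$$

Note that $\rho R^2\le1-s^2/2$. By Lemma A.3, both $|c_j-c_0|$ and $|c_{j-1}-c_j|$ are at most $2\delta R^j$. The expectation in (6) is thus at most $8\delta^2\sum_{j\ge1}(\rho R^2)^j\le16\delta^2/s^2$. Since $\omega\delta=\eta/2$,

$$
\chi^2\le\frac{8V_0\eta^2}{s^2}=\frac1{8n}.
$$

The positions are i.i.d., so the Kullback–Leibler divergence between the records is at most $1/8$. Pinsker's inequality gives $D_{\rm TV}\le1/4$.

**Step 4: Enforcing regularity.** Since $r\le1$, we have $P_{(1)}=1/(1+r|\mathcal C|)$. Thus $P$ fails to be $\Delta$-regular exactly when

$$
|\mathcal C|<\beta/r=(1-s)\,s\lambda N.
$$

The size $|\mathcal C|$ stochastically dominates $\mathrm{Bin}(N,s\lambda)$, and $\lambda\ge2\Delta$. By Chernoff's bound, failure has probability at most

$$
\exp(-s^3\lambda N/2)\le\exp(-s^3\Delta N)\le\frac1{16n}.
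$$

Whenever it occurs, replace $P$ by the uniform distribution on $\mathcal W_0$. The modified processes belong to $\mathcal M_\Delta$, keep their proportions, and have permutation-invariant priors on $\mathcal W_0$. The modification changes the law of each record by at most $1/16$ in total variation, so now $D_{\rm TV}\le3/8$. By (2) and (5),

$$
R_n^{\rm key}(\mathcal M_\Delta)\ge\frac{\eta^u}{16}\ge\frac s{128}(nV_0)^{-u/2}\ge\frac s{128}(nV_0)^{-(1+6s)\kappa(\Delta)}.\qquad∎
$$

### A.6 Proof of Corollary 4.5

Write $\kappa=\kappa(\Delta)$.

(a) For each fixed $s$, we have $V_0=O(\log n)$, so $V\ge V_0$ for large $n$. Theorem 4.4 with $s$ arbitrarily small gives the lower bound.

For the upper bound we use Lemmas 1 and 2 of [2], which give the following. For every $\Lambda\ge1$ there is a function $h$ of the Gumbel-max pivot with null mean $1$ such that, for every $\Delta$-regular $P$, we have $|\mathbb E_Ph|\le8e^{-2\Lambda\kappa}$, and the second moments of $h$ under $\mu_0$ and $\mu_{1,P}$ are at most $64e^{2\Lambda(1-2\kappa)}$. Taking $\Lambda=\frac12\log n$ in Lemma A.1 gives $R_n^{\rm piv}\le16n^{-\kappa}$ for $n\ge8$.

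(b) The lower bound was proved in Section A.4. For the upper bound we use the event of [2], namely $B=\{E_w>(1-\Delta)\sum_vE_v\}$. For fixed $w$ it has probability $\Delta^{V-1}$. It cannot occur for a watermarked token, because summing $P_vE_w\le P_wE_v$ over $v$ gives $E_w\le P_w\sum_vE_v$. Lemma A.1 with $h=\Delta^{1-V}\mathbf 1_B$ gives error at most $(n\Delta^{V-1})^{-1/2}=n^{-1/2+o(1)}$.

(c) Take $s=1/100$. Then $V_0\le C_1\log(16n)/\Delta\le3C_1n/\Delta$ for a universal $C_1\ge1$, and $(1+6s)\kappa\le\sqrt\Delta$. The quantity $(3C_1/\Delta)^{\sqrt\Delta}$ is bounded on $(0,1/2]$. Hence, for a universal $c>0$, the construction of Section A.5 satisfies

$$
\frac{\eta^u}{16}\ge c\,n^{-2\sqrt\Delta},\qquad\text{and it applies whenever } V\ge\frac{C_1\log(16n)}\Delta.\tag{7}
$$

Suppose $n<\exp(1/(2\sqrt\Delta))$. The vocabulary condition in (7) then follows from $V\ge C\Delta^{-3/2}$ for a large universal $C$. The risk therefore exceeds $\tau_0:=c/e$. ∎

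### A.7 Proof of Theorem 4.6

**Part (a).** For an integer $L\ge1$, the number $Lq(1-q)^{L-1}$ is a binomial probability. Hence $(1-q)^{L-1}\le\min\{1,(Lq)^{-1}\}\le(Lq)^{-\alpha}$. Taking $L=2^j$ gives

$$
b_k(q)\le q^{-\alpha}\Big(\frac{1+2^{-\alpha}}2\Big)^k=q^{-\alpha}2^{-\vartheta k}.
$$

By Theorem 4.1, the error is at most $\sqrt{2^k/n}+A2^{-\vartheta k}$. Choose $k=\lceil\log_2n/(1+2\vartheta)\rceil$.

**Part (b), lower bound.** Take $\Delta=(\log n)^{-2}$ and $s=1/100$. The vocabulary condition in (7) holds when $V\ge C\log^3n$. Let $(\varepsilon_i,\Pi_i)$ be the proportions and the priors on $P$ obtained in Step 4 of Section A.5. Define new proportions and priors by

$$
\varepsilon_i'=\tfrac14(1+\Delta^\alpha\varepsilon_i),\qquad
\varepsilon_i'\,\Pi_i'=\tfrac14\big(\delta_{\mathrm{Unif}(\mathcal W_0)}+\Delta^\alpha\varepsilon_i\Pi_i\big),
$$

and draw $P_t=Q_t$ i.i.d. from $\Pi_i'$. Under $\Pi_i'$, the mean of $(1-P_{(1)})^{-\alpha}$ is at most $2^\alpha+\Delta^\alpha\Delta^{-\alpha}\le3$. Both new processes therefore belong to $\mathcal N_{\alpha,A}$.

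Human tokens remain marginally uniform on $\mathcal W_0$. The new law of $(w_t,\zeta_t)$ is thus a mixture of the old law, with weight $\Delta^\alpha/4$, and a law that does not depend on $i$. By data processing, the records still satisfy $D_{\rm TV}\le3/8$. By (5) and (7),

$$
\varepsilon_1'-\varepsilon_0'\ge\Delta^\alpha\frac{\eta^u}{16}\ge c\,\Delta^\alpha n^{-2\sqrt\Delta}=c\,e^{-2}(\log n)^{-2\alpha}.
$$

Inequality (2) gives the lower bound.

**Part (b), upper bound.** Let $d=\lceil(\log n)/12\rceil$, and consider the polynomial

$$
F(p)=\frac{1-T_d(2p-1)}{2d^2(1-p)}=\sum_{j<d}a_jp^j.
$$

On $[-1,1]$ we have $|T_d|\le1$ and $|T_d'|\le d^2=T_d'(1)$. Hence $F(1)=1$, and for $p\in[0,1)$,

$$
0\le F(p)\le\min\Big\{1,\frac1{d^2(1-p)}\Big\}\le\big(d^2(1-p)\big)^{-\alpha}.
$$

On the circle $|p|=4$, the Chebyshev recurrence gives $|T_d(2p-1)|\le19^d$, so $|F|\le19^d/3$ there. Cauchy's estimates then give $\sum_j|a_j|2^j\le19^d$.

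Let $X=-\log Y$ and $h=\sum_ja_jX^j/j!$. If $X$ is exponential with mean $p\le1$, then $X^j/j!$ has mean $p^j$ and second moment $\binom{2j}jp^{2j}\le4^j$. In that case $\mathbb Eh=F(p)$, and Minkowski's inequality gives $\mathbb Eh^2\le19^{2d}$.

Under $\mu_0$, $X$ is exponential with mean $1$. Under $\mu_{1,P}$, it is a mixture of exponentials with means $P_w$ and weights $P_w$. Therefore $0\le\mathbb E_Ph\le\big(d^2(1-P_{(1)})\big)^{-\alpha}$, and Lemma A.1 yields

$$
R_n^{\rm piv}(\mathcal N_{\alpha,A})\le\frac{19^d}{\sqrt n}+\frac A{d^{2\alpha}}\le19\,n^{-1/4}+A\Big(\frac{12}{\log n}\Big)^{2\alpha}.\qquad∎
$$
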